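# Teaching Ontologies Independently of Syntax: Canonical Forms for $\mathcal{EL}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ontology learning via queries, the expert knows what follows from her ontology but cannot dictate its axioms. We ask whether a polynomial time expert whose answers depend only on the meaning of her ontology can teach it, and we settle this for finite sets of $\mathcal{EL}$ concept inclusions. If repeated subconcepts may be shared, every such ontology has a canonical form which is computable in polynomial time and has the least possible number of inclusions. This gives an oracle that teaches with the optimal number of examples in the epistemic learning model of Ozaki and Troquard. Sharing is not needed if the role depth is bounded or if one side of each inclusion is a concept name. For general $\mathcal{EL}$ without sharing, a polynomial time canonical form, or any deterministic teaching protocol of this kind, exists if and only if P = NP. Finally, we give a randomised polynomial time protocol which answers an equivalence query with $O(s^2+s\log^2 n)$ bits of communication, where $n$ bounds the size of the two ontologies and $s$ the size of a single inclusion.

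## 1 Introduction

Exact learning [1] describes the construction of an ontology as a dialogue between a learner and an expert, called the oracle. The dialogue is needed because the expert's knowledge is tacit: she can judge statements, but she has no list of axioms to hand over [12]. Ozaki and Troquard [20] asked what this dialogue costs *the expert*. An equivalence query makes her inspect the learner's entire hypothesis. They replaced it by an *example query*, in which she states something that the learner does not yet know, and showed that the epistemic reasoning involved takes polynomial time for the description logic $\mathcal{EL}$.

That reasoning checks a candidate example. It does not find one. The obvious way to find one in polynomial time is to scan the axioms of the target and read out the first that is not yet known. This is just what the expert was assumed to be unable to do.

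**Example 1.** The following ontologies are logically equivalent.

- $\mathcal O_1$ consists of $\mathsf{Lichen}\sqsubseteq\exists\mathsf{has}.\mathsf{Alga}$, $\ \mathsf{Lichen}\sqsubseteq\exists\mathsf{has}.\mathsf{Fungus}$ and $\mathsf{Alga}\sqsubseteq\mathsf{Phototroph}$.
- $\mathcal O_2$ consists of $\mathsf{Lichen}\sqsubseteq\exists\mathsf{has}.(\mathsf{Alga}\sqcap\mathsf{Phototroph})\sqcap\exists\mathsf{has}.\mathsf{Fungus}$, $\ \mathsf{Alga}\sqsubseteq\mathsf{Phototroph}$ and $\exists\mathsf{has}.\mathsf{Alga}\sqsubseteq\exists\mathsf{has}.\mathsf{Phototroph}$.

An expert who relies only on what she knows behaves in the same way whichever of the two describes her knowledge.

We call such an oracle *syntax-independent*. Can a syntax-independent polynomial time oracle teach an $\mathcal{EL}$ ontology, with example queries or with queries of any other type? This is a precondition for any efficient dialogue that respects the premise of the model. It amounts to a basic question about $\mathcal{EL}$ itself: can ontologies be rewritten in polynomial time so that equivalent ones become identical?

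Our first contribution is an answer to this question (Figure 1). It depends on whether concepts are written *plainly*, as strings, or with repeated subconcepts *shared*. Neither representation adds symbols to the vocabulary.

| Ontologies | Output | Polynomial time canonical form and teaching |
|---|---|---|
| all of $\mathcal{EL}$ | shared | yes, with the fewest inclusions (Theorems 1, 3) |
| bounded depth, or named form | plain | yes, with the fewest inclusions (Theorems 2, 3) |
| all of $\mathcal{EL}$ | plain | if and only if P = NP (Theorem 4) |

**Fig. 1.** Deterministic syntax-independent teaching. In named form, one side of each inclusion is a concept name.

The positive results use a cooperative oracle, so they are compatible with the superpolynomial lower bound for adversarial oracles [12]. The negative result holds however cooperative the oracle is. The proofs also separate two ways of minimising a plain $\mathcal{EL}$ ontology. The number of inclusions can be minimised exactly in polynomial time. The length cannot be brought within any polynomial of the optimum in polynomial time, unless P = NP.

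Our second contribution concerns the original objection to equivalence queries. We show that the expert needs neither to read the hypothesis nor to remember the conversation. Two randomised polynomial time agents can find a short inclusion on which their ontologies disagree, with communication polynomial in the size of one axiom and polylogarithmic in the size of the ontologies (Theorem 5).

For propositional Horn theories, the canonical basis of Guigues and Duquenne [9] has minimum cardinality and is computable in polynomial time [18, 6, 21]. Arias and Balcázar [2] connect it with exact learning. We take quasi-closed and critical sets from this line of work. Bases of the $\mathcal{EL}$ inclusions valid in a finite interpretation are studied in [4, 7, 10], and Distel [7] obtains minimum cardinality. Closest to our work, Kriegel [13, 14] develops most specific consequences with respect to an ontology, and canonical bases for the associated closure operators. These constructions draw on existential restrictions over all closed concepts, of which there can be exponentially many. As far as we know, no polynomial time canonical form, complete invariant or cardinality minimisation was known for general $\mathcal{EL}$ ontologies. Exact minimisation of length is known to be NP-hard [19]. The distinction between deciding equivalence, computing a complete invariant and computing a canonical form is studied in [5, 8].

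## 2 Learning from a syntax-independent oracle

### 2.1 $\mathcal{EL}$: syntax, semantics, and size

An *atom* is a concept name $A$ or an expression $\exists r.C$, where $r$ is a role name and $C$ is a concept, called the *filler*. A *concept* is a finite set of atoms, read as their conjunction. The empty set is $\top$, and we identify an atom with its singleton. The *depth* of a concept is its nesting depth of existential restrictions. An *ontology* is a finite set of inclusions $L\sqsubseteq R$ between concepts.

Interpretations, entailment $\models$ and equivalence $\equiv$ are as usual [3]. We write $\models C\sqsubseteq D$ for entailment from the empty ontology. For a concept or ontology $X$, let $\mathsf{at}(X)$ be the set of atoms occurring in $X$ at any depth. Let $\mathsf{sub}(X)$ consist of these atoms, their fillers, and $X$ itself or the sides of its inclusions.

Names are binary strings. The *plain* representation of $X$ is the usual string, and $|X|$ is its length in bits. A *shared* representation is a directed acyclic graph in which a subconcept can be stored once and referred to many times. Entailment is decidable in polynomial time [3]. This remains true with sharing, since a reasoner can define a fresh name for each node of the graph.

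We fix a linear order $\prec$ on atoms and on concepts, by induction on depth:

- Names are ordered lexicographically, and concept names precede existential restrictions.
- $\exists r.C\prec\exists r'.D$ if $r$ precedes $r'$, or if $r=r'$ and $C\prec D$.
- $C\prec D$ if the greatest atom in the symmetric difference of $C$ and $D$ belongs to $D$.

Equality and $\prec$ are decidable in polynomial time on shared concepts, by filling a table for all pairs of subconcepts. After merging equal subconcepts and sorting by $\prec$, each concept or ontology has a unique shared code and a unique plain code. Our algorithms output these codes.

### 2.2 Example queries and teaching protocols

In the epistemic learning model [20], an oracle with target $\mathcal O$ records the set $\mathcal H$ of inclusions that she has given as examples or confirmed in membership queries. She answers an *example query* with an inclusion $\alpha$ such that $\mathcal O\models\alpha$ and $\mathcal H\not\models\alpha$, or with 'you finished' if there is none. The definition in [20] uses a knowledge operator. It agrees with this one by the proof of Theorem 1 there.

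The next definition puts no restriction on the type of queries.

**Definition 1 (Teaching protocol).** A *teaching protocol* for a class of ontologies is a pair of deterministic interactive algorithms. The oracle receives an ontology $\mathcal O$ from the class. The learner receives no input and outputs an ontology equivalent to $\mathcal O$. The protocol is *polynomial* if the total time used by both is polynomial in the size of the oracle's input. It is *syntax-independent* if equivalent inputs lead to the same messages.

**Definition 2 (Canonical form).** A *canonical form* for a class of ontologies is a map $f$ from the class to $\mathcal{EL}$ ontologies such that $f(\mathcal O)\equiv\mathcal O$, and $f(\mathcal O)=f(\mathcal O')$ whenever $\mathcal O\equiv\mathcal O'$.

**Proposition 1.** *For either representation of the output, a class has a polynomial syntax-independent teaching protocol if and only if it has a polynomial time canonical form.*

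*Proof.* Given a canonical form, the oracle sends it. Conversely, the learner's output is determined by the messages, so simulating the protocol computes a canonical form. ∎

## 3 A canonical form for $\mathcal{EL}$

Fix an ontology $\mathcal O$. We call a notion *semantic* if it does not change when $\mathcal O$ is replaced by an equivalent ontology. We first describe $\mathcal O$ by a small semantic family of implications between possibly infinite sets of atoms. We then write these implications as inclusions.

### 3.1 Critical profiles

For atoms $a,b$, write $a\Rightarrow b$ if they are the same concept name, or if $a=\exists r.C$ and $b=\exists r.D$ with $\mathcal O\models C\sqsubseteq D$. This is a preorder. For a concept $C$, let

$$\langle C\rangle=\{b\mid a\Rightarrow b\text{ for some }a\in C\},\qquad [C]=\{b\mid\mathcal O\models C\sqsubseteq b\}.$$

Thus $\langle C\rangle$ uses $\mathcal O$ only inside fillers, whereas $[C]$ also uses it at the root. A *profile* is a set of the form $\langle C\rangle$, and we say that $C$ *generates* it. Finite unions of profiles are profiles. Algorithms represent a profile by a generator, so membership and containment are decidable in polynomial time.

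The first lemma is a variant of the standard canonical model argument (see [17]).

**Lemma 1.** *The set $[C]$ is obtained from $X=\langle C\rangle$ by exhaustively applying the following rule: if $L\sqsubseteq R\in\mathcal O$ and $L\subseteq X$, add $\langle R\rangle$ to $X$. In particular, $[C]$ is the profile generated by $C\cup([C]\cap\mathsf{at}(\mathcal O))$.*

*Proof.* The final set $X$ is a profile contained in $[C]$. For the converse, consider the interpretation whose elements are all concepts. Put $D$ in $A$ if $\mathcal O\models D\sqsubseteq A$, and put $(D,D')$ in $r$ if $\mathcal O\models D\sqsubseteq\exists r.D'$. By induction on $E$, the element $D$ satisfies $E$ iff $\mathcal O\models D\sqsubseteq E$. Hence this is a model of $\mathcal O$.

Add an element $x$ without predecessors. Put $x$ in $A$ iff $A\in X$, and $(x,D)$ in $r$ iff $\exists r.D\in X$. Since $X$ is a profile, $x$ satisfies exactly the atoms in $X$. Since $X$ is closed under the rule, we still have a model of $\mathcal O$. As $x$ satisfies $C$, we get $[C]\subseteq X$. ∎

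The *closure* of a profile $P=\langle C\rangle$ is $P^*=[C]$. It does not depend on the generator, and $P\mapsto P^*$ is extensive, monotone and idempotent.

**Definition 3 (Critical profile).** A profile $Q$ is *quasi-closed* if every profile $P\subseteq Q$ satisfies $P^*\subseteq Q$ or $P^*=Q^*$. It is *critical* if it is quasi-closed, $Q\ne Q^*$, and no quasi-closed profile $Q'\subsetneq Q$ has closure $Q^*$.

All these notions are semantic. To compute the critical profiles, define $\mathsf{sat}(C)$ by starting from $X=\langle C\rangle$ and exhaustively applying this rule: if $L$ is a left side in $\mathcal O$ with $L\subseteq X$ and $[L]\ne[C]$, add $[L]$ to $X$.

**Lemma 2.**

1. *$\mathsf{sat}(C)$ is the least quasi-closed profile $Q$ with $\langle C\rangle\subseteq Q\subseteq[C]$.*
2. *Every critical profile equals $\mathsf{sat}(L)$ for a left side $L$ in $\mathcal O$.*
3. *Every quasi-closed profile $Q\neq Q^*$ contains a critical profile with closure $Q^*$.*
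4. *The critical profiles and their closures are generated by subsets of $\mathsf{at}(\mathcal O)$, which can be computed in polynomial time.*

*Proof.* (1) The profile $\mathsf{sat}(C)$ lies between $\langle C\rangle$ and $[C]$, and every profile in this interval has closure $[C]$. A quasi-closed profile in the interval is closed under the rule defining $\mathsf{sat}(C)$, so it contains $\mathsf{sat}(C)$.

To see that $\mathsf{sat}(C)$ is quasi-closed, let $P\subseteq\mathsf{sat}(C)$ with $P^*\ne[C]$. Compute $P^*$ from $P$ as in Lemma 1. Each inclusion $L\sqsubseteq R$ that is applied has $[L]\subseteq P^*\subsetneq[C]$. Inductively, $L\subseteq\mathsf{sat}(C)$, and so $\langle R\rangle\subseteq[L]\subseteq\mathsf{sat}(C)$. Thus $P^*\subseteq\mathsf{sat}(C)$.

(2)–(4) Let $Q\ne Q^*$ be quasi-closed. By Lemma 1, some $L\sqsubseteq R\in\mathcal O$ has $L\subseteq Q$ and $\langle R\rangle\not\subseteq Q$. Then $[L]\not\subseteq Q$, so $[L]=Q^*$. By (1), $\mathsf{sat}(L)\subseteq Q$.

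Consequently, the critical profiles are exactly the profiles $\mathsf{sat}(L)\ne[L]$, with $L$ a left side, for which no left side $L'$ has $[L']=[L]$ and $\mathsf{sat}(L')\subsetneq\mathsf{sat}(L)$. This proves (2), and also (3) since there are finitely many left sides. For (4), each left side is applied at most once in computing $\mathsf{sat}(L)$, and Lemma 1 provides the generators. ∎

To *fire* a critical profile $Q$ on a profile $X\supseteq Q$ is to add $Q^*$ to $X$.

**Lemma 3.** *Starting from $\langle C\rangle$, exhaustive firing of all critical profiles yields $[C]$. Exhaustive firing of the critical profiles $Q$ with $Q^*\subsetneq[C]$ yields $\mathsf{sat}(C)$.*

*Proof.* Let $X\subseteq[C]$ be the result of the first process, and suppose that $X\ne[C]$. By Lemma 1, some left side $L\subseteq X$ has $[L]\not\subseteq X$. Choose one with $[L]$ minimal. Every left side $L'$ applied in computing $\mathsf{sat}(L)$ has $[L']\subsetneq[L]$. By minimality and induction along this computation, $\mathsf{sat}(L)\subseteq X$. Hence $\mathsf{sat}(L)\ne[L]$, and by Lemma 2(3) there is a critical $Q\subseteq X$ with $Q^*=[L]$. Firing it would enlarge $X$, a contradiction.

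Let $Y$ be the result of the second process. Then $Y\subseteq\mathsf{sat}(C)$, because $\mathsf{sat}(C)$ is quasi-closed. Suppose that $L\subseteq Y$ and $[L]\ne[C]$. By the first part, $[L]$ is obtained from $\langle L\rangle$ by firing critical profiles whose closures lie in $[L]\subsetneq[C]$. So $[L]\subseteq Y$. Thus $Y$ is closed under the rule defining $\mathsf{sat}(C)$. ∎

### 3.2 From profiles to inclusions

Profiles presuppose reasoning with $\mathcal O$ inside fillers. A new ontology must justify this reasoning by itself, even when $\mathcal O$ is cyclic. The following condition is sufficient.

Call a finite set $F$ of atoms *adequate* if

- $\exists r.D\in F$ implies $D\subseteq F$, and
- $P=\langle P\cap F\rangle$ whenever $P$ is a critical profile or the closure of one.

For such $F$, let

$$\mathcal B_F=\{\,Q\cap F\sqsubseteq Q^*\cap F\mid Q\text{ critical}\,\}.$$

Let $\kappa(\mathcal O)$ be the least number of inclusions in an ontology equivalent to $\mathcal O$.

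**Lemma 4.** *If $F$ is adequate, then $\mathcal B_F\equiv\mathcal O$ and $\mathcal B_F$ has exactly $\kappa(\mathcal O)$ inclusions.*

*Proof.* Since $Q\cap F$ generates $Q$, we have $\mathcal O\models\mathcal B_F$. The converse takes two inductions, in which $\Rightarrow$, $\langle\cdot\rangle$ and $[\cdot]$ always refer to $\mathcal O$.

First we show $\mathcal B_F\models C\sqsubseteq[C]\cap F$, by induction on the depth of $C$. Let $b\in\langle C\rangle\cap F$. Either $b$ is a name in $C$, or $b=\exists r.D$ and some $\exists r.E\in C$ has $D\subseteq[E]$. In the latter case $D\subseteq F$, so the induction hypothesis gives $\mathcal B_F\models E\sqsubseteq D$. Hence $\mathcal B_F\models C\sqsubseteq X\cap F$ for $X=\langle C\rangle$. Firing a critical profile on $X$ preserves this property, by the corresponding inclusion of $\mathcal B_F$. By Lemma 3 it holds for $X=[C]$.

Next we show that $b\in[C]$ implies $\mathcal B_F\models C\sqsubseteq b$, by induction on the depth of $b$, for all $C$ at once. By Lemma 3 and adequacy, $[C]$ is generated by $C\cup([C]\cap F)$. So this set contains an atom $a\Rightarrow b$, and $\mathcal B_F\models C\sqsubseteq a$ by the first induction. If $b$ is a name, then $a=b$. Otherwise $a=\exists r.E$ and $b=\exists r.D$ with $D\subseteq[E]$. The induction hypothesis, applied to the atoms of $D$, gives $\mathcal B_F\models E\sqsubseteq D$. It follows that $\mathcal B_F\models\mathcal O$.

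Finally, an ontology $\mathcal O'\equiv\mathcal O$ has the same critical profiles as $\mathcal O$. By Lemma 2(2), applied to $\mathcal O'$, it has at least as many inclusions as there are critical profiles. ∎

**Corollary 1.** *Given a plain $\mathcal{EL}$ ontology, an equivalent plain ontology with the least possible number of inclusions can be computed in polynomial time.*

*Proof.* The set $\mathsf{at}(\mathcal O)$ is adequate by Lemma 2(4). ∎

This output still depends on the syntax of $\mathcal O$. We now choose $F$ semantically, using reduced concepts [16] and most specific consequences of bounded depth [13]. A concept is *reduced* if its fillers are reduced and it has no distinct atoms $a,b$ with $\models a\sqsubseteq b$.

**Lemma 5.** *Let $C$ and $D$ be reduced. If the greatest atom $b$ of their symmetric difference lies in $C$, then $\not\models D\sqsubseteq b$. Consequently, $\models D\sqsubseteq C$ implies $C\preceq D$, and equivalent reduced concepts are equal.*

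*Proof.* We use induction on depth. Suppose that $\models D\sqsubseteq b$. Since $b\notin D$, Lemma 1 for the empty ontology shows that $b=\exists r.E$ and that some $b'=\exists r.E'\in D$ has $\models E'\sqsubseteq E$ and $E'\ne E$. By induction, $b\prec b'$. Since $C$ is reduced, $b'\notin C$. This contradicts the choice of $b$. ∎

Let $P|_j$ denote the set of atoms of depth at most $j$ in $P$.

**Lemma 6.** *For every profile $P=\langle G\rangle$ and every $j\ge0$, there is a unique reduced concept $\mu_j(P)$ of depth at most $j$ such that*

$$P|_j=\{b\text{ of depth at most }j\mid\ \models\mu_j(P)\sqsubseteq b\}.$$

*Its shared code is computable in time polynomial in $j$ and the shared sizes of $G$ and $\mathcal O$. Each of its atoms is a name in $G$ or has the form $\exists r.\mu_{j-1}([E])$ with $\exists r.E\in G$.*

*Proof.* Uniqueness follows from Lemma 5. For existence, take the names in $G$ and, if $j>0$, the atoms $\exists r.\mu_{j-1}([E])$ with $\exists r.E\in G$. Delete those that are strictly implied by another under the empty ontology. An atom $\exists r.D$ of depth at most $j$ lies in $P$ iff $D\subseteq[E]|_{j-1}$ for some $\exists r.E\in G$. By induction, this containment means $\models\mu_{j-1}([E])\sqsubseteq D$, which proves correctness.

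For $[E]$ use the generator from Lemma 1. The recursion then needs only the concepts $\mu_i([E])$ with $i<j$ and $E\in\mathsf{sub}(G)\cup\mathsf{sub}(\mathcal O)$. Each is computed and stored once. ∎

**Theorem 1.** *Given an $\mathcal{EL}$ ontology $\mathcal O$, plain or shared, one can compute in polynomial time a shared $\mathcal{EL}$ ontology $\mathsf{can}(\mathcal O)$ such that*

1. *$\mathsf{can}(\mathcal O)\equiv\mathcal O$;*
2. *$\mathsf{can}(\mathcal O)=\mathsf{can}(\mathcal O')$ if and only if $\mathcal O\equiv\mathcal O'$;*
3. *$\mathsf{can}(\mathcal O)$ has exactly $\kappa(\mathcal O)$ inclusions.*

*Proof.* For a concept $E$, let $\nu(E)=\mu_j([E])$, where $j$ is least with $\mathcal O\models\mu_j([E])\sqsubseteq E$. Such a $j$ exists and is at most the depth of $E$. We have

$$[\nu(E)]=[E],\quad\text{and }\nu(E)\text{ is determined by }[E]\text{ and the consequences of }\mathcal O.\tag{N}$$

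Call an atom $b$ of a profile $P$ *strongest* if $a\in P$ and $a\Rightarrow b$ imply $b\Rightarrow a$. Let $\mathsf{gen}(P)$ consist of the names in $P$ and the atoms $\exists r.\nu(E)$ such that $\exists r.E$ is strongest in $P$.

Let $G$ be any generator of $P$. Since $G$ is finite, every $b\in P$ has a strongest atom $a\in G$ with $a\Rightarrow b$. If $b$ is itself strongest, then also $b\Rightarrow a$. By (N), the set $\mathsf{gen}(P)$ can therefore be computed from the strongest atoms in $G$. In particular, it is finite and generates $P$.

Let $F$ be the union of the sets $\mathsf{at}(\mathsf{gen}(Q))\cup\mathsf{at}(\mathsf{gen}(Q^*))$ over all critical $Q$, and put $\mathsf{can}(\mathcal O)=\mathcal B_F$. The set $F$ is adequate, so Lemma 4 gives (1) and (3). Both $F$ and the critical profiles are semantic, which together with (1) gives (2). The depth of a shared concept is at most its size, so the time is polynomial by Lemmas 2(4) and 6. ∎

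**Example 2.** For both ontologies of Example 1, the critical profiles are $\{\mathsf{Alga}\}$ and $\{\mathsf{Lichen}\}$. The canonical form consists of $\mathsf{Alga}\sqsubseteq\mathsf{Alga}\sqcap\mathsf{Phototroph}$ and

$$\mathsf{Lichen}\sqsubseteq\mathsf{Lichen}\sqcap\exists\mathsf{has}.(\mathsf{Alga}\sqcap\mathsf{Phototroph})\sqcap\exists\mathsf{has}.\mathsf{Fungus}.$$

### 3.3 Plain canonical forms and optimal teaching

An ontology is in *named form* if one side of each inclusion is a concept name. This is the fragment $\mathcal{EL}_{\sf lhs,rhs}$, which is not polynomial query learnable from an adversarial oracle [12, 20].

**Theorem 2.** *The following classes of plain ontologies have polynomial time canonical forms whose output is a plain $\mathcal{EL}$ ontology with $\kappa(\mathcal O)$ inclusions:*

1. *for each fixed $d$, the ontologies of depth at most $d$;*
2. *the ontologies in named form (the output need not be in named form).*

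*Proof.* (1) Each concept $\nu(E)$ computed for Theorem 1 unfolds into a tree of depth at most $d$. Its branching is bounded by the number of atoms of $\mathcal O$. So $\mathsf{can}(\mathcal O)$ has polynomial plain size.

(2) The proof of Theorem 1 works for any efficiently computable $\nu$ with property (N). We give one with small plain values. Let $N_E$ be the set of names in $[E]$. The set $\langle E\rangle\cup[N_E]$ lies in $[E]$ and contains all its names. It is closed under the rule of Lemma 1: if the left side is a name, that name is in $N_E$, and if the right side is a name, the rule adds only a member of $N_E$. Thus

$$[E]=\langle E\rangle\cup[N_E].$$

It follows that each strongest atom $b$ of $[E]$ outside $[N_E]$ has an atom $a\in E$ with $a\Rightarrow b$ and $b\Rightarrow a$. Define recursively

$$\nu(E)=N_E\cup\{\exists r.\nu(D)\mid\exists r.D\in E\setminus[N_E]\text{ is strongest in }[E]\}.$$

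By the preceding observation and induction on depth, $[\nu(E)]=[E]$. Now suppose that $[E]=[E']$. The same observation matches each atom $\exists r.D$ selected from $E$ with an atom $\exists r.D'$ selected from $E'$ such that $[D]=[D']$, and conversely. By induction, $\nu(E)=\nu(E')$. The definition refers to $\mathcal O$ only through its consequences, so (N) holds.

For $E\in\mathsf{sub}(\mathcal O)$, the tree of $\nu(E)$ has no more nodes than that of $E$, and its labels are names from $\mathcal O$. So it has polynomial plain size and is computable in polynomial time. ∎

**Theorem 3.** *For $\mathcal{EL}$ with shared examples, there is a polynomial time example oracle whose answers depend only on the consequences of the target $\mathcal O$ and on the conversation, and who gives at most $\kappa(\mathcal O)$ examples before 'you finished'. No oracle can finish before $\kappa(\mathcal O)$ inclusions have been given or confirmed. For the classes of Theorem 2, the same holds with plain examples.*

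*Proof.* The oracle returns the first inclusion of the canonical form that does not follow from the recorded set $\mathcal H$. If there is none, then $\mathcal H\models\mathcal O$ and 'you finished' is correct. No inclusion is returned twice. Conversely, when any oracle says 'you finished', we have $\mathcal H\equiv\mathcal O$, so $\mathcal H$ has at least $\kappa(\mathcal O)$ elements. ∎

## 4 Teaching $\mathcal{EL}$ without sharing

We now show that sharing cannot be removed from Theorem 1 unless P = NP, even if minimality is given up. Let $\mathsf{opt}(\mathcal O)$ be the least length of a plain ontology equivalent to $\mathcal O$.

**Theorem 4.** *For $\mathcal{EL}$ ontologies with plain input and output, the following are equivalent.*

1. *There is a polynomial syntax-independent teaching protocol.*
2. *There is a polynomial time canonical form.*
3. *For some polynomial $p$, every $\mathcal O$ can be rewritten in polynomial time into an equivalent ontology of length at most $p(\mathsf{opt}(\mathcal O))$.*
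4. *P = NP.*

We build an ontology in levels. Each level can always be written with two copies of the previous level. It can be written with a single copy only by spelling out a satisfying assignment of a given formula.

Let $\varphi$ be a CNF formula with $m\ge1$ variables and $h\ge2$ clauses, none of them empty. For each clause $j$, take a deterministic automaton with $O(m)$ states which reads an assignment bit by bit and remembers whether the clause has been satisfied. Let $q_j$ be its initial state. The automata are disjoint except for a common accepting state $e$, which has no outgoing transitions. A word $u$ leads from $q_j$ to $e$ iff $u\in\{0,1\}^m$ and $u$ satisfies clause $j$. Hence:

$$\text{a word leading from all of }q_1,\dots,q_h\text{ to one common state satisfies }\varphi.\tag{A}$$

A *cover* is a set $U\subseteq\{0,1\}^m$ such that each clause is satisfied by some member of $U$. The set $\{0^m,1^m\}$ is always a cover, and $\{w\}$ is a cover iff $w$ satisfies $\varphi$.

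Fix a number $\ell\ge1$ of levels. For each level $i\in\{1,\dots,\ell\}$, take distinct role names $x^{(i)}$, where $x$ is a bit or a state. For a word $u$, let $\exists u^{(i)}.C$ be the corresponding chain of existential restrictions. Let $M$ and $Z$ be concept names. For a cover $U$, define

$$G_0=M,\qquad G_i=\{\exists u^{(i)}.\exists e^{(i)}.G_{i-1}\mid u\in U\},\qquad W_i=\{\exists q_j^{(i)}.G_{i-1}\mid 1\le j\le h\}.$$

The ontology $\mathcal O_U$ consists of $G_\ell\sqsubseteq Z$ and, for each level $i$, the inclusions

$$\exists x^{(i)}.\exists q'^{(i)}.G_{i-1}\sqsubseteq\exists q^{(i)}.G_{i-1}\quad\text{for each transition }q\xrightarrow{x}q',\tag{1}$$

$$W_i\sqsubseteq\exists0^{(i)}.W_i\sqcap\exists1^{(i)}.W_i\sqcap\exists e^{(i)}.G_{i-1}.\tag{2}$$

If $U$ has one element, $|\mathcal O_U|$ is polynomial in $|\varphi|+\ell$. If $U$ has two elements, it is at most $2^\ell$ times such a polynomial.

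**Lemma 7.** *$\mathcal O_U\equiv\mathcal O_V$ for all covers $U$ and $V$.*

*Proof.* We mark concepts with the cover that defines them. By (2), the concept $W_i^U$ implies $\exists v^{(i)}.\exists e^{(i)}.G^U_{i-1}$ for every word $v$. By (1), this atom implies $\exists q_j^{(i)}.G^U_{i-1}$ whenever $v$ satisfies clause $j$. So, for every cover $V$, including $U$ itself,

$$\mathcal O_U\models W_i^U\equiv\{\exists v^{(i)}.\exists e^{(i)}.G^U_{i-1}\mid v\in V\}.$$

By induction on $i$, we get $\mathcal O_U\models G_i^U\equiv G_i^V$. Replacing equivalent concepts gives $\mathcal O_U\models\mathcal O_V$. The converse is symmetric. ∎

View a plain concept as a tree whose nodes carry concept names and whose edges carry role names. An ontology *reveals* an assignment $u$ if one of its concepts has a downward path labelled $u^{(i)}$, for some $i$.

**Lemma 8.** *Every plain ontology $\mathcal H\equiv\mathcal O_U$ with $|\mathcal H|<2^\ell$ reveals a satisfying assignment of $\varphi$.*

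*Proof.* Suppose that $\mathcal H$ reveals none. We have $Z\in[G_\ell]\setminus\langle G_\ell\rangle$. Apply Lemma 1 to $\mathcal H$ and consider the first inclusion that adds $Z$. Its left side $C$ satisfies $Z\notin C$ and $\mathcal O_U\models C\sqsubseteq Z$. We show that $|C|\ge2^\ell$.

Call a node of the tree of $C$ *$i$-heavy* if its subtree has at least $2^i$ nodes labelled $M$, and *$i$-light* otherwise. Extend the tree to an interpretation as follows.

- Add an element $\omega$ which belongs to every concept name and has a loop for every role. It satisfies all concepts.
- Connect each $i$-heavy node to $\omega$ by all roles of level $i$.
- For each $i$-light node $v$ and state $q$, add a $q^{(i)}$-edge from $v$ to $z$ whenever the original tree has a path from $v$ to $z$ labelled $u^{(i)}q'^{(i)}$, where $u\in\{0,1\}^*$ leads from $q$ to $q'$. The case of empty $u$ covers the original $q^{(i)}$-edges of $v$.
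- Add all $\ell$-heavy nodes to $Z$.

We prove by induction on $i$ that every tree node satisfying $G_i$ is $i$-heavy and, for $i\ge1$, that the inclusions of level $i$ hold. The case $i=0$ is immediate. Let $i\ge1$. The right sides of (1) and (2) hold at $\omega$ and at all $i$-heavy nodes, so consider an $i$-light node $v$.

For a bit $x$, every $x^{(i)}$-successor of $v$ is a child $v'$ of $v$, and is $i$-light too. If $q\xrightarrow{x}q'$, then by construction every $q'^{(i)}$-successor of $v'$ is a $q^{(i)}$-successor of $v$. So (1) holds at $v$.

Suppose that $v$ satisfies $W_i$. Then for each $j$ there is a path from $v$ to a tree node $z_j$ satisfying $G_{i-1}$. It is labelled by a word $u_j$ followed by the state to which $u_j$ leads from $q_j$. Each $z_j$ is $(i-1)$-heavy by induction. Each path has a state as its last label and nowhere else, so no $z_j$ is a proper ancestor of another. Two distinct nodes $z_j$ would thus have disjoint subtrees, making $v$ $i$-heavy. So all these paths coincide. By (A), they reveal a satisfying assignment, contrary to our assumption.

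Hence $v$ does not satisfy $W_i$, and (2) holds at $v$. Since the inclusions (1) entail $G_i\sqsubseteq W_i$, the node $v$ does not satisfy $G_i$ either. This completes the induction.

It follows that $G_\ell\sqsubseteq Z$ also holds, so we have a model of $\mathcal O_U$. The root satisfies $C$ and hence $Z$. As $Z\notin C$, the root is $\ell$-heavy. Thus $|C|\ge2^\ell$, a contradiction. ∎

*Proof of Theorem 4.* Statements 1 and 2 are equivalent by Proposition 1. Statement 2 implies 3, because the output on $\mathcal O$ equals the output on an input of length $\mathsf{opt}(\mathcal O)$.

Statement 4 implies 2. Equivalence is decidable in polynomial time, so if P = NP, prefix search finds the lexicographically first among the shortest equivalent ontologies.

Now assume statement 3, and let $U=\{0^m,1^m\}$. If $w$ satisfies $\varphi$, then $\mathsf{opt}(\mathcal O_U)\le|\mathcal O_{\{w\}}|$ by Lemma 7. So there is a constant $c$, independent of $\varphi$ and $\ell$, such that for satisfiable $\varphi$ the rewriting of $\mathcal O_U$ has length at most $(|\varphi|+\ell)^c$.

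Choose the least $\ell$ with $2^\ell>(|\varphi|+\ell)^c$. Then $\ell=O(\log|\varphi|)$, so we can construct $\mathcal O_U$ and rewrite it in polynomial time. We inspect all downward paths of length $m$ in the result, and accept iff one of them spells a satisfying assignment. By Lemma 8 this decides the satisfiability of $\varphi$. ∎

Telling the learner the vocabulary does not help, since all the ontologies $\mathcal O_U$ have the same one. Nor do private coins help, unless NP = RP. Indeed, suppose that a polynomial protocol succeeds with probability at least $2/3$ and that equivalent inputs give the same distribution of conversations. Then its output on $\mathcal O_U$ is distributed as its output on $\mathcal O_{\{w\}}$, and the test above is an RP algorithm.

## 5 Answering queries without seeing the hypothesis

We now let the learner hold a large ontology $\mathcal H$ about which the oracle knows nothing. By Theorem 1, they can test equivalence by comparing short fingerprints of their canonical forms. An equivalence query, however, also calls for a counterexample. An inclusion in which the canonical forms differ can be very large, and it may follow from both ontologies. We show how to find a short counterexample. This protocol quotes subconcepts of the inputs, and we do not claim that it is syntax-independent.

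**Theorem 5.** *Let two agents hold plain $\mathcal{EL}$ ontologies $\mathcal O$ and $\mathcal H$ of length at most $n$, whose inclusions have length at most $s\le n$. For every constant $c$, there is a polynomial time protocol with private coins which exchanges $O(s^2+s\log^2n)$ bits and, with probability at least $1-n^{-c}$,*

- *reports equivalence if $\mathcal O\equiv\mathcal H$;*
- *otherwise returns an inclusion $E\sqsubseteq a$ entailed by exactly one of them, with $E\in\mathsf{sub}(\mathcal O\cup\mathcal H)$ and $a\in\mathsf{at}(\mathcal O\cup\mathcal H)$.*

Subscripts indicate the ontology to which a notion refers. All profiles in this section are generated by atoms of depth at most $s$. For two such profiles of the same ontology, $P\subseteq P'$ iff $P|_s\subseteq P'|_s$. For profiles of possibly different ontologies, Lemmas 5 and 6 give

$$P|_s\subseteq P'|_s\ \text{ implies }\ \mu_s(P)\preceq\mu_s(P'),\qquad P|_s=P'|_s\ \text{ iff }\ \mu_s(P)=\mu_s(P').\tag{M}$$

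The *entry* of a critical profile $Q$ is the pair $(\mu_s(Q^*),\mu_s(Q))$. Let $\Lambda_{\mathcal O}$ be the list of entries of $\mathcal O$ in increasing lexicographic order. Its shared code is computable in polynomial time.

**Lemma 9.** *We have $\Lambda_{\mathcal O}=\Lambda_{\mathcal H}$ iff $\mathcal O\equiv\mathcal H$. Suppose that the least entry occurring in only one of the lists is that of the critical profile $Q=\mathsf{sat}_{\mathcal O}(L)$, with $L$ a left side in $\mathcal O$. Then some $E\in\mathsf{sub}(L)$ has $[E]_{\mathcal O}|_s\ne[E]_{\mathcal H}|_s$.*

*Proof.* The list $\Lambda_{\mathcal O}$ is semantic. Conversely, let $F$ be the finite set of all atoms of depth at most $s$ over the vocabulary of $\mathcal O$. It is adequate. If $P$ is a critical profile or the closure of one, then $P\cap F$ and $\mu_s(P)$ are equivalent under the empty ontology. By Lemma 4, $\Lambda_{\mathcal O}$ therefore determines $\mathcal O$ up to equivalence.

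For the second claim, suppose that there is no such $E$. Applying this to the fillers of $L$ and to $L$ itself gives

$$\langle L\rangle_{\mathcal O}|_s=\langle L\rangle_{\mathcal H}|_s,\qquad[L]_{\mathcal O}|_s=[L]_{\mathcal H}|_s=:T.$$

By (M), a critical profile $P$ of either ontology with $P^*|_s\subsetneq T$ has a smaller entry than $Q$. So its entry is in both lists. By Lemma 3, $\mathsf{sat}_{\mathcal O}(L)$ and $\mathsf{sat}_{\mathcal H}(L)$ are obtained by firing exactly these profiles. Restricted to depth $s$, the two processes have the same starting set and the same rules. Hence $\mathsf{sat}_{\mathcal H}(L)|_s=Q|_s\ne T$.

By Lemma 2(3), $\mathcal H$ has a critical profile $P$ with $P|_s\subseteq Q|_s$ and $P^*|_s=T$. Its entry differs from that of $Q$, which is not in $\Lambda_{\mathcal H}$. So its entry is smaller, and occurs in $\Lambda_{\mathcal O}$. Thus $\mathcal O$ has a critical profile properly contained in $Q$ with closure $Q^*$. This contradicts the criticality of $Q$. ∎

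*Proof of Theorem 5.* The agents first exchange bounds $n$ and $s$. Strings of length polynomial in $n$ can be tested for equality in polynomial time with $O(\log n)$ bits, with any fixed inverse polynomial error [15]. Binary search over prefixes then finds the first position at which two lists differ, using $O(\log n)$ tests. If both lists are strictly sorted in the same way, the first element of their symmetric difference stands at this position in one of them. We describe the protocol assuming that no test errs.

*Phase 1.* The agents compare $\Lambda_{\mathcal O}$ and $\Lambda_{\mathcal H}$, and report equivalence if they are equal. Otherwise they find the first differing position. Each agent who has an entry there sends a left side $L$ for which it is the entry of $\mathsf{sat}(L)$. They compare $\mu_s([E]_{\mathcal O})$ with $\mu_s([E]_{\mathcal H})$ for each of the $O(s)$ subconcepts $E$ of these left sides. By Lemma 9 and its symmetric version, they find a difference.

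*Phase 2.* At the start of each round, both agents know some $E\in\mathsf{sub}(\mathcal O\cup\mathcal H)$ and $j\le s$ with $\mu_j([E]_{\mathcal O})\ne\mu_j([E]_{\mathcal H})$. They list the atoms of these two concepts in decreasing order and find the first differing position.

Each agent who has an atom $b$ there sends its *source* $a$. If $b$ is a name, then $a=b$. Otherwise $a=\exists r.E'$ is an atom in that agent's generator of $[E]$ from Lemma 1 such that $b=\exists r.\mu_{j-1}([E'])$. It exists by Lemma 6. In both cases $a\in\mathsf{at}(\mathcal O\cup\mathcal H)$, and the sender's ontology entails $E\sqsubseteq a$. If the receiver's ontology does not, they return this inclusion.

Suppose that no inclusion is returned. One of the atoms $b$ is the greatest in the symmetric difference, say the one from $\mathcal O$. By Lemmas 5 and 6, $\mathcal H\not\models E\sqsubseteq b$. Since $\mathcal H\models E\sqsubseteq a$, the atom $b$ is not a name. So $j>0$ and $a=\exists r.E'$. Moreover,

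$$\mu_{j-1}([E']_{\mathcal O})\ne\mu_{j-1}([E']_{\mathcal H}),$$

since otherwise $\mathcal H\models a\sqsubseteq b$. The agents test this inequality for the at most two fillers that were sent. They start the next round with a filler that satisfies it, and with $j-1$.

There are at most $s+1$ rounds. Altogether the agents send $O(s)$ concepts of length $O(s)$ and perform $O(s\log n)$ equality tests. They abort if a step cannot be carried out, so these bounds hold even when a test errs. A union bound gives the error probability. ∎

If $\mathcal O\models\mathcal H$, as is always the case in the epistemic learning model, the outcome of the protocol is a correct answer to an example query. So the oracle's knowledge about the learner can be replaced by a short exchange. The protocol also lets two agents learn from each other, at a cost governed by what separates them.

**Corollary 2.** *In the setting of Theorem 5, let $\delta$ be the number of inclusions $E\sqsubseteq a$, with $E\in\mathsf{sub}(\mathcal O\cup\mathcal H)$ and $a\in\mathsf{at}(\mathcal O\cup\mathcal H)$, which follow from $\mathcal O\cup\mathcal H$ but fail to follow from at least one of $\mathcal O$ and $\mathcal H$. With probability at least $1-n^{-c}$, both agents can obtain an ontology equivalent to $\mathcal O\cup\mathcal H$ in polynomial time, exchanging $O((\delta+1)(s^2+s\log^2n))$ bits.*

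*Proof.* They repeat the protocol until it reports equivalence. Each returned inclusion is added by the agent who did not entail it. This creates no new subconcepts, preserves the union up to equivalence, and decreases $\delta$. Since $\delta=O(n^2)$, the ontologies keep polynomial length, and a union bound applies after increasing the constant in Theorem 5. ∎

Randomness is necessary in Theorem 5, and the assumption $\mathcal O\models\mathcal H$ is necessary for its use in example queries. To see this, take $X,Y\subseteq\{1,\dots,m\}$ and let $\mathcal O=\{A_i\sqsubseteq B_i\mid i\in X\}$ and $\mathcal H=\{A_i\sqsubseteq B_i\mid i\in Y\}$. Here $s=O(\log m)$. Deciding equivalence means deciding $X=Y$, which takes $\Omega(m)$ bits deterministically [15]. Deciding whether $\mathcal O$ has a consequence that $\mathcal H$ lacks means deciding $X\not\subseteq Y$, which takes $\Omega(m)$ bits even with randomness [11].

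## 6 Discussion

We determined when an $\mathcal{EL}$ ontology can be taught by a polynomial time expert who relies only on its meaning. With shared subconcepts, example queries suffice, and the number of examples is optimal. Without sharing, no deterministic protocol suffices for the full language unless P = NP. In the terminology of [5, 8], equivalence of plain $\mathcal{EL}$ ontologies has a polynomial time complete invariant, namely the shared code of $\mathsf{can}(\mathcal O)$, but it has a polynomial time canonical form only if P = NP.

We considered concept inclusions only. The assertions $A(a)$ and $r(a,b)$ allowed in [20] do not affect which inclusions are entailed. The canonical forms therefore extend to them: add every assertion that follows from the ontology but not from its inclusions alone. We do not claim minimality for this extension. It remains open whether Theorem 1 extends to role chains and nominals, and whether the quadratic dependence on $s$ in Theorem 5 can be removed.
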